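# Finding a one-variable pattern from data with few gaps or few incomplete examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sakamoto introduced two problems of fitting a one-variable pattern to positive and negative examples in which some letters are unknown: consistent extension (CE) and robust extension (RE). He proved that RE is NP-complete over three letters. We determine how little missing information makes these problems hard. A *gap* is a maximal run of unknown letters. If every example has at most two gaps, of any length, then a pattern with the fewest errors can be found in polynomial time for either problem. With three gaps, both problems are NP-complete. When the number of gaps is unrestricted, CE is NP-complete for three examples of which only one is incomplete. Moreover, given $t\ge2$ positive and $t$ negative examples that have a consistent extension, it is easy to be correct on $t+1$ of them but NP-hard to be correct on $t+2$. In contrast, RE is in P for each fixed number of incomplete examples, although it is W[1]-hard in that number. All the lower bounds hold over two letters.

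## 1 Introduction.

A one-variable pattern is a string of letters and occurrences of a variable $x$. It generates the strings that arise when every $x$ is replaced by the same non-empty string. Angluin [1] showed that a longest such pattern generating given strings can be found in polynomial time. Inago and Arimura [7] gave a polynomial-time online learner for these languages, whose hypotheses are intersections of pattern languages.

Sakamoto [12], following work of Boros, Ibaraki and Makino [2] on Boolean data, allowed the examples to contain unknown letters. In CE, a pattern must separate the positive from the negative examples for some way of filling in these letters. In RE, it must do so for every way. He proved that RE is NP-complete over three letters. He left open the case of two letters, the case of complete examples, and the effect of incomplete positive examples on CE. He also proposed the problem of finding an optimal approximate hypothesis. We know of no later published improvement.

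Related work concerns other problems on imperfect strings. Gawrychowski, Manea and Siemer [6] studied the matching of a given pattern with mismatches. Crochemore et al. [3] proved that finding a shortest cover of a binary string with unknown letters is NP-hard. Their reduction stores a truth assignment in the unknown letters of a repeated string, and Section 5 uses this idea. Here, however, the copies are disjoint, arbitrary constants may separate them, and their length is not bounded in advance.

In Sakamoto's reduction, both the number of gaps in an example and the number of incomplete examples grow with the formula. Damaged data may be much simpler, as when only one fragment of each string has been read. We ask how far each of the two numbers can be lowered.

For gaps, the answer is exactly three, unless P = NP. With two gaps per example, even an optimal hypothesis is computable in polynomial time (Theorem 1). The proof rests on the theorem of Nowotka and Saarela [11] on one-variable word equations. With three gaps, CE and RE are NP-complete over two letters (Theorem 2).

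For incomplete examples with any number of gaps, the two problems differ. One such example makes CE NP-complete (Theorem 3). The same construction shows that, on balanced samples and unless P = NP, no polynomial-time algorithm can guarantee more than is obtained by memorizing a single positive example (Theorem 4). RE is polynomial for each fixed number of incomplete examples, and under the Exponential Time Hypothesis (ETH) our exponent is optimal up to a logarithmic factor (Theorem 5).

## 2 Preliminaries.

Let $\Sigma$ be a finite alphabet containing two letters $a$ and $b$, and let $x,\star\notin\Sigma$. Our algorithms allow $\Sigma$ to be part of the input. For a string $\alpha$, we write $\alpha[i]$ for its $i$-th symbol, $\alpha(i)$ for its prefix of length $i$, and $\sharp(\alpha,z)$ for the number of occurrences of the symbol $z$ in it.

A *pattern* is a string $\pi\in(\Sigma\cup\{x\})^+$. As in [12], it need not contain $x$. Replacing every $x$ by $u$ gives $\pi[x/u]$, and $L(\pi)=\{\pi[x/u]\mid u\in\Sigma^+\}$.

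An *example* is a string $w\in(\Sigma\cup\{\star\})^+$. A *gap* of $w$ is a maximal run of stars, and $w$ is *complete* if it has no gap. A *completion* of $w$ is obtained by replacing each star by a letter. We say that $\pi$ *matches* $w$ if some completion of $w$ is in $L(\pi)$, and that $\pi$ *covers* $w$ if every completion is.

A *sample* consists of disjoint finite sets $\mathcal P$ and $\mathcal N$ of positive and negative examples. We denote the size of the input by $N$. Different examples are completed independently, so the problems of [12] can be stated as follows.

**Definition 1** For CE, a pattern is *correct* on a positive example that it matches and on a negative example that it does not cover. For RE, it is *correct* on a positive example that it covers and on a negative example that it does not match. Each problem asks whether some pattern is correct on all examples. Such a pattern is a *consistent extension* or a *robust extension*, respectively.

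Suppose that $\pi$ has $C$ constants and $R\ge1$ occurrences of $x$. If $\ell=(|w|-C)/R$ is a positive integer, then $\pi$ has a *layout* on $w$. In it, each constant occupies one position, and each $x$ occupies $\ell$ consecutive positions, called a *tile*. If $R=0$, there is a layout when $|w|=C$, and we put $\ell=1$. The next lemma restates Lemmas 1 and 2 of [12].

**Lemma 1** *(a) A pattern matches $w$ iff it has a layout on $w$, no constant lies on a different letter, and no two tiles contain different letters at the same offset.*

*(b) A pattern covers an incomplete $w$ iff it is $\alpha x\beta$, where $\alpha\in\Sigma^*$ is a prefix and $\beta\in\Sigma^*$ is a suffix of $w$.*

*Proof.* Part (a) is immediate. For (b), take a completion in the language. If a star lies under a constant, or in one of at least two tiles, then changing that one letter gives a completion outside the language. So there must be exactly one tile, and it must contain all the stars. The converse is clear. □

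A pattern longer than every example matches nothing. If the examples have length at most $n$, it therefore suffices to consider patterns of length at most $n+1$. Hence CE and RE are in NP.

We use the following result. Its finite case is due to Nowotka and Saarela, and its infinite case to Laine and Plandowski [8]. See Theorems 6 and 25 in the arXiv version of [11].

**Fact 1** *For distinct $\rho,\rho'\in(\Sigma\cup\{x\})^*$, the set $\{u\in\Sigma^*\mid\rho[x/u]=\rho'[x/u]\}$ either has at most three elements or equals $(pq)^*p$ for some $p,q$ with $pq$ primitive.*

## 3 Solving CE and RE with two gaps.

In this section we show that patterns behave in only polynomially many ways on prefixes and suffixes of the examples. This leads to a dynamic program.

**Definition 2** A set $S\subseteq\Sigma^+$ *determines* $u\in\Sigma^+$ if any $\rho,\rho'\in(\Sigma\cup\{x\})^*$ with $\rho[x/v]=\rho'[x/v]$ for all $v\in S$ also satisfy $\rho[x/u]=\rho'[x/u]$.

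**Lemma 2** *In every sequence $u_1,\dots,u_6\in\Sigma^+$, some $u_i$ is determined by $\{u_1,\dots,u_{i-1}\}$.*

*Proof.* Suppose not. Then the $u_i$ are distinct. For $i=5,6$, some equation has a solution set $S_i$ that contains $u_1,\dots,u_{i-1}$ but not $u_i$. By Fact 1, $S_5=(pq)^*p$ and $S_6=(p'q')^*p'$ with $pq$ and $p'q'$ primitive.

The longest of $u_1,\dots,u_4$ is a common prefix of $(pq)^\omega$ and $(p'q')^\omega$. Its length is at least $3\max(|pq|,|p'q'|)$, so $pq=p'q'$ by the theorem of Fine and Wilf [5]. The non-empty members of either set are then exactly the non-empty prefixes of $(pq)^\omega$ whose length is congruent to $|u_1|$ modulo $|pq|$. This contradicts $u_5\in S_6\setminus S_5$. □

A *prefix test* is a pair $(u,s)\in\Sigma^+\times\Sigma^*$. A string $\rho\in(\Sigma\cup\{x\})^*$ *passes* it if $s$ is a prefix of $\rho[x/u]$. *Suffix tests* are defined symmetrically.

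**Lemma 3** *Let $T$ be a finite set of prefix tests $(u,s)$ with $|s|\le n$. As $\rho$ varies, the set of tests passed by $\rho$ takes at most $(2n^2|T|+1)^5$ values. The same holds for suffix tests.*

*Proof.* We may discard the tests with $s$ empty. If $\rho$ passes $(u,s)$, let the *time* of this test be the least $e$ such that $\rho(e)$ passes it. Then $1\le e\le n$, and $\rho(e-1)[x/u]$ is a proper prefix of $s$. The symbol $\rho[e]$ is either $x$ or the last letter of $s$.

We encode the passed tests by a few of them, in the manner of sample compression [9]. In round $k=1,2,\dots$, consider the passed tests $(u,s)$ for which $u$ is not determined by $\{u_1,\dots,u_{k-1}\}$. Stop if there is none. Otherwise select one, $(u_k,s_k)$, whose time $e_k$ is largest. Then $e_1\ge e_2\ge\cdots$, and by Lemma 2 at most five tests are selected.

For each $k$, record the selected test, $e_k$, $\sharp(\rho(e_k-1),x)$ and $\rho[e_k]$. There are at most $(2n^2|T|+1)^5$ possible records. It remains to show that if $\rho$ and $\rho'$ have the same record and $\rho$ passes $(u,s)$, then so does $\rho'$.

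Let $k$ be least such that $\{u_1,\dots,u_k\}$ determines $u$. It exists by the stopping rule, and $k\ge1$ because the empty set determines nothing. The test $(u,s)$ was available in round $k$, so $\rho(e_k)$ passes it.

For $i\le k$ we have $e_k\le e_i$. Thus $\rho(e_k-1)[x/u_i]$ and $\rho'(e_k-1)[x/u_i]$ are both prefixes of $s_i$. By the record they have the same length, so they are equal. By the choice of $k$,
$$\rho(e_k-1)[x/u]=\rho'(e_k-1)[x/u].$$
Since also $\rho[e_k]=\rho'[e_k]$, the string $\rho'$ passes $(u,s)$. Reversing all strings gives the statement for suffix tests. □

A gap may hide part of the substitution. With two gaps, a short list of candidates is nevertheless enough.

**Lemma 4** *Given $w$ with at most two gaps and $1\le\ell\le|w|$, one can compute in polynomial time a set $U(w,\ell)\subseteq\Sigma^\ell$ with the following property. Whenever $\pi$ matches $w$ with tile length $\ell$, the string $\pi[x/u]$ is a completion of $w$ for some $u\in U(w,\ell)$.*

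*Proof.* Choose at most four substrings of $w$ of length $\ell$, no two of which have different letters at the same offset. Superpose them and replace the remaining stars by $a$. Let $U(w,\ell)$ consist of the at most $(|w|+1)^4$ results.

Suppose that $\pi$ matches $w$. If some tile contains no star, its content is the required $u$. Otherwise, each tile that contains a letter contains a letter and a star in adjacent positions. There are at most four such pairs of positions, so at most four tiles contain letters. Their superposition gives $u$. □

**Theorem 1** *For CE, assume that every positive example has at most two gaps. For RE, assume this of every negative example. Then a pattern that is correct on the maximum number of examples can be found in polynomial time.*

*Proof.* For the examples of the other sign, only covering matters. By Lemma 1(b), we may replace everything between their first and last stars by stars. We regard the sample as a labelled list, so that repetitions are retained. Now every example has at most two gaps. Let $n$ be the maximum length of an example.

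The *shape* of a pattern consists of its number $C$ of constants, its number $R$ of variables and, if $R=1$, the position of $x$. We try all shapes with $1\le C+R\le n+1$. Fix one. By Lemma 1, correctness on an example is either decided by the shape or decided by whether the pattern matches the example. We count the examples of the first kind separately, including all those with no layout. Each remaining $w$ has a known tile length $\ell_w$.

Write $w=\alpha\star^i\beta\star^j\gamma$ with $\alpha,\beta,\gamma\in\Sigma^*$, $i,j\ge0$ and $|\alpha|+i\ge1$. The intervals occupied by $\alpha,\beta,\gamma$ are the *left*, *middle* and *right fragments* of $w$. An *item* is a triple $(w,u,F)$, where $u\in U(w,\ell_w)$ and $F$ is one of the three fragments.

Let $\rho$ be a prefix of a pattern of the fixed shape, with $c$ constants and $r$ variables. Put $y_w=c+r\ell_w$. The item $(w,u,F)$ is *alive* at $\rho$ if $\rho[x/u]$ agrees with $w$ on $F\cap[1,y_w]$. By Lemma 4, a pattern $\pi$ of this shape matches $w$ iff, for some $u$, all three items $(w,u,\cdot)$ are alive at $\pi$.

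Call $w$ *closed* at $\rho$ if $y_w\ge|\alpha|+i+|\beta|$. The *state* of $\rho$ consists of $(c,r)$ and the set of items alive at $\rho$, with the middle items of closed examples omitted. This refines the states $(c,r)$ of Angluin's pattern automata [1]. For a symbol $z$, the state of $\rho z$ is computable from $z$ and the state of $\rho$.

*Claim: There are polynomially many states.*

Fix $(c,r)$. A left item is alive iff $\rho$ passes a certain prefix test. For a right item, or a middle item of an example that is not closed, the set $F\cap[1,y_w]$ is empty or is an interval ending at $y_w$. Such an item is alive iff $\rho$ passes a certain suffix test. These tests depend only on the item and on $(c,r)$. There are polynomially many items, so Lemma 3 proves the claim.

We can therefore build the acyclic graph of all states by a search from the state of the empty string. Its edges are labelled by symbols. The patterns of the fixed shape are the labels of the paths from the initial state to the states with $(c,r)=(C,R)$.

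Fix such a final state $f$. On every path to $f$, each $w$ becomes closed on exactly one edge. The source and label of this edge tell us which left and middle items of $w$ are alive after it, and this never changes later. The state $f$ tells us which right items are alive at the end. Thus the edge and $f$ together decide whether the pattern is correct on $w$.

Let the weight of an edge be the number of examples that it closes correctly. A path to $f$ of maximum weight is found in polynomial time. We take the best result over all $f$ and all shapes. □

The problems E and RCE of [12], in which all examples or all positive examples are complete, are special cases and so lie in P. We have made no attempt to reduce the degree of the polynomial, which is large.

## 4 Analyzing the difficulty of three gaps.

The algorithm above may forget a middle fragment as soon as it has passed it. A third gap allows two middle fragments, and we show that this makes both problems hard. From now on, all lower bounds use $\Sigma=\{a,b\}$. The following lemma extends the choice between $Ax$ and $xA$ in Sakamoto's reduction.

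**Lemma 5** *Let $m$ be a prime, $n\ge1$ and $\lambda=m(n+2)$. The robust extensions of*
$$\mathcal P=\{(a^{n+1}b)^m,\ (a^{n+2}b)^m\},\qquad \mathcal N=\{\star^{\lambda-1},\ \star^{\lambda-m},\ a^{n+2}\star^{\lambda-n-2}\}$$
*are exactly the patterns*
$$\pi_s=\prod_{i=1}^m a^{s_i}\,x\,a^{n-s_i}\,b,\qquad s\in\{0,\dots,n\}^m.$$

*Proof.* Each $\pi_s$ generates the positive examples by the substitutions $a$ and $aa$. It generates no string shorter than $\lambda$, and its strings of length $\lambda$ have $b$ at position $n+2$. So it is a robust extension.

Conversely, let $\pi$ be a robust extension with $R$ variables. The positive examples differ in length by $m$, so $R\in\{1,m\}$. If the substitution for the first of them had length at least two, $\pi$ would match $\star^{\lambda-R}$. Hence it is a letter, and $|\pi|=\lambda$.

*Case 1.* The letter is $b$. Then $\pi$ begins with $a^{n+1}b$ or $a^{n+1}x$, and the second positive example forces the latter. So $\pi[x/a]$ is a completion of the third negative example, a contradiction.

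*Case 2.* The letter is $a$. Then $\pi=\rho_1b\cdots\rho_mb$ with $\rho_i\in\{a,x\}^{n+1}$. The constants account for every $b$ of the second positive example, so its substitution is some $a^j$. Comparing the runs of $a$ gives $(j-1)\,\sharp(\rho_i,x)=1$ for all $i$. Thus $\pi$ is some $\pi_s$. □

**Theorem 2** *CE and RE are NP-complete, even if $\Sigma=\{a,b\}$ and every example has at most three gaps.*

*Proof.* We reduce from 3-SAT. Let the formula have $\nu$ variables and $k\ge1$ clauses.

*The reduction to RE.* Number the occurrences of literals from $1$ to $3k$, clause by clause. Apply Lemma 5 with $n=1$ and the least prime $m\ge3k$. Say that $s$ *selects* occurrence $i$ if $s_i=1$. The substitution $a$ turns every block of $\pi_s$ into $aab$. The substitution $b$ turns block $i$ into $abb$ if $s_i=1$, and into $bab$ otherwise.

We add negative examples of length $\lambda$, with stars at all positions not mentioned. For each clause, we add one with $bab$ on each of its three consecutive blocks. For each pair of complementary occurrences, we add one with $abb$ on both blocks. These examples have at most three gaps. The pattern $\pi_s$ matches none of them iff $s$ selects an occurrence in every clause and selects no complementary pair. Such an $s$ exists iff the formula is satisfiable.

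*The reduction to CE.* We use $m=\nu+k$ blocks. A variable block has two cells, one for each truth value. A clause block has three cells, one for each literal. Let $\lambda_i$ be the number of cells of block $i$, and put
$$c_i=1+\lambda_1+\dots+\lambda_i\quad(0\le i\le m),\qquad C=c_m.$$
Let $R$ be the least prime above $C$. Put $K=R-m-1\ge1$, $\lambda=C+R$ and $\ell=C+1$. We shall force the form
$$x^K\,b\,\rho_1\,b\,\rho_2\,b\cdots b\,\rho_m\,b\,x,\qquad |\rho_i|=\lambda_i,\quad\sharp(\rho_i,x)=1.\tag{1}$$
Such a pattern has $C$ constants and $R$ variables, and every cell has a fixed position in $[1,\lambda]$. The $x$ in each block selects a truth value or a literal.

The only negative example is the string $a$. The positive examples are the following, again with stars at all positions not mentioned.

1. The strings $a\star^{\lambda-2}a$, $b\star^{\lambda-2}b$ and $\star^{\lambda+R}$.
2. For $0\le i\le m$, the string of length $C+R\ell$ that begins with $a^\ell$ and has $b$ at position $c_i+(K+i)\ell$.
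3. For each occurrence of a literal, the string of length $\lambda$ that has $b$ on the cell of this occurrence and $a$ on the cell of the truth value that falsifies it.

Each has at most three gaps.

Given a satisfying assignment, take the pattern (1) that selects its truth values and one true literal in each clause. Fill the other cells with $a$ in variable blocks and with $b$ in clause blocks. This pattern does not generate $a$. It matches the examples of type 1, and it matches those of type 2 by the substitution $a^\ell$. In an example of type 3, at most one of the two cells holds $x$, and a cell that does not hold $x$ holds the required letter. So the pattern matches these examples too.

Conversely, let $\pi$ be a consistent extension. By type 1, it begins and ends with $x$, and its number of variables divides $R$. The negative example excludes $\pi=x$, so there are $R$ variables. Since $\lambda<2R$, the tiles on a string of length $\lambda$ have length one. Hence there are $C$ constants.

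On an example of type 2, the substitution is therefore $a^\ell$, and the letter $b$ comes from a constant. If this is the $c$-th constant and $r$ variables precede it, then $c+r\ell=c_i+(K+i)\ell$. As $1\le c,c_i<\ell$, we get $c=c_i$ and $r=K+i$. So $\pi$ has the form (1). By type 3, no selected literal is falsified by the selected truth values. Hence the formula is satisfiable. □

## 5 Analyzing the difficulty of CE on few examples.

The reductions so far use at least one example per clause. We now put the whole formula into one example, which may have many gaps. The construction gives any number of versions of this example, and fitting any two of them is already hard.

A CNF formula is *monotone* if each clause has only positive or only negative literals. Satisfiability remains NP-complete for such formulas: replace each $\bar y$ by a new variable $y'$, and add the clauses $y\vee y'$ and $\bar y\vee\bar y'$.

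**Lemma 6** *Given a monotone formula $\psi$ and $t\ge2$, one can construct distinct examples $w_0,\dots,w_{t-1},v_0,\dots,v_{t-1}$ over $\{a,b\}$, in time polynomial in $|\psi|$ and $t$, such that $w_0$ and all $v_k$ are complete and the following hold.*

*(a) If $\psi$ is satisfiable, some pattern matches every $w_k$ and generates no $v_k$.*

*(b) If $\psi$ is unsatisfiable and $k\ne k'$, every pattern that matches $w_k$ and $w_{k'}$ generates $v_k$ and $v_{k'}$.*

*Proof.* Let $\psi$ have variables $y_1,\dots,y_n$, with $n\ge2$, and clauses $K_1,\dots,K_m$, with $m\ge1$. By repeating clauses, we may assume that $r=m+2$ is prime. Put
$$h=2t,\qquad C=hmn,\qquad W=C+2h,\qquad d=2h+mW+hn,\qquad s(i,j)=h((i-1)n+j).$$
The substitution will contain a truth assignment. The tile for clause $K_i$ will be shifted by $s(i,j)$ in order to read the value of $y_j$.

Define the *data string*
$$D=b^h\,R_1\cdots R_m\,\star^{hn}\,b^h$$
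of length $d$, where the strings $R_i\in\{a,b\}^W$ are as follows. For $-h<s<C+h$, position $iW-s$ of $D$ lies in $R_i$. We put $b$ at the positions $iW-s(i,j)$ for which $y_j$ occurs in $K_i$, and $a$ at all other positions of $R_i$. Position $d-hj$ of $D$ is a star. It will hold the value of $y_j$, with $b$ meaning true.

For $1\le i\le m$, let $Q_i$ have length $d+C$ and consist of stars, except that
$$Q_i[iW]=b,\qquad Q_i[d+h(i-1)n]=\begin{cases}b&\text{if }K_i\text{ is positive},\\ a&\text{if }K_i\text{ is negative}.\end{cases}$$
Let $Q_{m+1}=\star^{d+C}$. A completion $D'$ of $D$ *fits $Q_i$ with shift $s$* if $Q_i[p]=D'[p-s]$ whenever $Q_i[p]$ is a letter and $1\le p-s\le d$. The first letter of $Q_i$ restricts the shift, and the second reads position $d-hj$ when the shift is $s(i,j)$. Thus, for $1\le i\le m$ and $-h<s<C+h$:

> $(*)$ $D'$ fits $Q_i$ with shift $s$ iff $s=s(i,j)$ for a variable $y_j$ of $K_i$ whose value in $D'$ satisfies $K_i$.

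Next put
$$\eta=2\bigl(r(d+2C)+h\bigr),\qquad M=3h\eta,\qquad \ell=2hM+d,\qquad\lambda=r\ell+C.$$
The numbers $C,d,\ell$ are multiples of $h$. Also $C\le\eta\le M$, $hM\ge4M$ and $\ell>8M$. For $0\le k<t$, let
$$A_k=a^{t-k}b^{t+k},\qquad B_k=a^{t+k}b^{t-k},\qquad v_k=A_kB_k.$$
Write $G=A_0=B_0$. Define $w_0=G^{\lambda/h}$ and, for $k\ge1$,
$$w_k=\bigl(A_k^M\,D\,B_k^M\bigr)\ \prod_{i=1}^{m+1}\bigl(\star^C\,A_k^{M-mn}\,Q_i\,B_k^{M-mn}\bigr)\ B_k^{mn}.$$
The $r$ factors in parentheses are the *blocks* $0,\dots,m+1$. Each has length $\ell$, so $|w_k|=\lambda$. Within its block, $D$ or $Q_i$ begins at position $hM+1$. The total length of all the examples is $O(t^4m^4n)$.

We first prove (a). Let $D'$ be a completion of $D$ that holds a satisfying assignment. For $1\le i\le m$, choose a variable $y_j$ that satisfies $K_i$, and put $s_i=s(i,j)$. Put $s_0=0$ and $s_{m+1}=C$. These are non-decreasing multiples of $h$. Let
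$$\pi=x\prod_{i=1}^{m+1}\bigl(G^{(s_i-s_{i-1})/h}\,x\bigr).$$
This pattern is longer than $2h$, so it generates no $v_k$. It generates $w_0$ by the substitution $G^{\ell/h}$.

For $k\ge1$, substitute $A_k^MD'B_k^M$. Tile $i$, counted from $0$, occupies positions $i\ell+s_i+1$ to $(i+1)\ell+s_i$. Tile $0$ is a completion of block $0$. For $i\ge1$, all letters of block $i$ lie in tile $i$. The powers of $A_k$ and $B_k$ agree with the tile because $s_i$ is a multiple of $h$ in $[0,C]$. The letters of $Q_i$ agree with it by $(*)$. The final $B_k^{mn}$ is the end of the last tile. Hence $\pi$ matches $w_k$.

For (b), let $\pi$ generate completions $z$ of $w_k$ and $z'$ of $w_{k'}$ by substitutions $u$ and $u'$, where $k>k'$. Since $A_k\ne A_{k'}$, the pattern contains $x$. Since $|z|=|z'|$, the two layouts coincide.

Suppose that $\pi=\alpha x\beta$ with $\alpha,\beta\in\Sigma^*$. Then $\alpha$ is a common prefix of $z$ and $z'$, so it is a proper prefix of both $A_k$ and $A_{k'}$. Likewise $\beta$ is a proper suffix of both $B_k$ and $B_{k'}$. So $\pi$ generates $v_k$ and $v_{k'}$. It remains to show that if $\sharp(\pi,x)\ge2$, then $\psi$ is satisfiable.

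A *cut* is a number $|\rho[x/u]|$, where $\rho$ is a possibly empty prefix of $\pi$.

*Claim: Every cut is within distance $M$ of a multiple of $\ell$.*

We compare letter counts in prefixes, a device also used in [11]. For $0\le p\le\lambda$, let
$$\Delta(p)=\sharp(z(p),b)-\sharp(z'(p),b),\qquad \Lambda(p)=\frac{k-k'}{h}\,\operatorname{dist}(p,\ell\mathbb Z).$$
Each displayed copy of $A_k$ lies in the first half of a block and faces a copy of $A_{k'}$ in $z'$. This is also true when $k'=0$. Across it, both $\Delta$ and $\Lambda$ rise by $k-k'$. Similarly, both fall by $k-k'$ across each displayed copy of $B_k$ inside a block.

At most $r(d+2C)$ positions lie outside these copies, and a prefix contains fewer than $h$ positions of an unfinished copy. One position changes $\Delta-\Lambda$ by at most $2$. Therefore $|\Delta(p)-\Lambda(p)|\le\eta$ for all $p$.

At a cut $p$ preceded by $j$ tiles, the constants cancel and $\Delta(p)=j\,(\sharp(u,b)-\sharp(u',b))$. Hence
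$$|\Delta(p)|\le|\Delta(\lambda)|\le\Lambda(\lambda)+\eta\le C+\eta\le2\eta.$$
It follows that $\Lambda(p)\le3\eta$, so $\operatorname{dist}(p,\ell\mathbb Z)\le3h\eta=M$. This proves the claim.

Round each cut to the nearest multiple of $\ell$. Since $\ell>8M$, passing a constant does not change the rounded value. Passing a tile increases it by some $g\ell$ with $\bigl||u|-g\ell\bigr|\le2M$, and this inequality determines the integer $g$. The cut $\lambda$ is rounded to $r\ell$, so $r=g\cdot\sharp(\pi,x)$. As $r$ is prime and $\sharp(\pi,x)\ge2$, we have $g=1$.

Thus there are $r$ tiles, and tile $i$ starts at a cut $i\ell+e_i$ with $|e_i|\le M$. Tile $0$ ends at a cut of at least $\ell-M$, so it contains the completion $D'$ of $D$ in $z$. Consequently $D'$ also occurs in block $i$ of $z$, beginning at position $hM+s_i+1$ of the block, where $s_i=e_i-e_0\in[-2M,2M]$.

The string $D'$ begins and ends with $b^h$, which occurs in no power of $A_k$ or of $B_k$. Let $1\le i\le m$. If $s_i\le-h$, the first $b^h$ would lie within positions $C+1,\dots,hM$ of block $i$, which hold a power of $A_k$. If $s_i\ge C+h$, the last $b^h$ would lie within positions $hM+d+C+1,\dots,\ell$, which hold a power of $B_k$. Hence $-h<s_i<C+h$. Since $D'$ fits $Q_i$ with shift $s_i$, statement $(*)$ shows that the assignment in $D'$ satisfies every $K_i$. □

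**Theorem 3** *CE is NP-complete over $\{a,b\}$, even for two positive examples and one negative example, of which only one positive example is incomplete.*

*Proof.* Apply Lemma 6 with $t=2$, and take $\mathcal P=\{w_0,w_1\}$ and $\mathcal N=\{v_0\}$. □

None of these numbers can be lowered unless P = NP. Without negative examples, $x$ is a consistent extension. Without incomplete positive examples, Theorem 1 applies. If $\mathcal P=\{w\}$, a consistent extension exists iff $w$ has a completion outside $\mathcal N$, because this completion can itself serve as the pattern. It suffices to try $|\mathcal N|+1$ completions, or all of them if there are fewer.

This last method merely memorizes one example. On balanced samples, it already gives the best possible guarantee.

**Theorem 4** *Consider CE on samples of $t$ positive and $t$ negative examples, $t\ge2$, that have a consistent extension. A pattern that is correct on at least $t+1$ examples can be found in polynomial time. Unless P = NP, no polynomial-time algorithm always finds one that is correct on at least $t+2$. This holds over $\{a,b\}$ for every fixed $t\ge2$, and also for the samples with $t\ge N^{1/5}$.*

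*Proof.* Since a consistent extension exists, any positive example has a completion outside $\mathcal N$. We find one as above. As a pattern, it is correct on that example and on all the negative ones.

For the lower bound, let the $w_k$ of Lemma 6 be positive and the $v_k$ negative. If $\psi$ is satisfiable, there is a consistent extension. Suppose that it is not, and let a pattern match exactly $j$ positive examples. If $j\le1$, the pattern is correct on at most $t+1$ examples. If $j\ge2$, it generates at least $j$ negative examples and is correct on at most $t$ examples.

So we can decide $\psi$ by running the supposed algorithm for its time bound and evaluating its output with Lemma 1. Finally, $N=O(t^4m^4n)$. Taking $t$ to be a large constant multiple of $m^4n$ gives $N\le t^5$. □

## 6 Comparing RE with CE on few examples.

Theorem 3 has no counterpart for RE unless P = NP, because a failure to match has a short witness. For the accompanying lower bound we use *Partitioned Subgraph Isomorphism*. Its input is a graph $H$ on $\{1,\dots,\kappa\}$ with $e$ edges and no isolated vertex, together with a graph $H'$ whose vertex set $\{1,\dots,\nu\}$ is partitioned into $V_1,\dots,V_\kappa$. It asks for vertices $v_i\in V_i$ such that $v_iv_j$ is an edge of $H'$ for every edge $ij$ of $H$.

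**Fact 2** *This problem is W[1]-hard with parameter $e$, already when $H$ is a clique [4]. Under ETH, it has no algorithm with running time $f(H)\,\nu^{o(e/\log e)}$ for any function $f$ [10].*

**Theorem 5** *(a) RE can be solved in time $N^{O(k+1)}$ if at most $k$ negative examples have more than two gaps.*

*(b) Over $\{a,b\}$, RE is W[1]-hard when the parameter $k$ is the total number of examples. Under ETH, it has no algorithm with running time $f(k)\,N^{o(k/\log k)}$.*

*Proof.* (a) A *step* of a pattern is a triple $(c,r,z)$ such that the symbol $z$ occurs after exactly $c$ constants and $r$ variables. Try all shapes as in Theorem 1, with $n$ the maximum length in the whole sample.

Let $w$ be one of the exceptional examples. If the shape has no layout on $w$, we discard $w$. Otherwise, by Lemma 1(a), a pattern fails to match $w$ iff it has a *witness*. This is either one step that puts a constant on a different letter, or two steps whose tiles conflict. Whether given steps form a witness depends only on those steps, $w$ and the shape.

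Try all $N^{O(k)}$ ways of choosing a witness for each of these examples. For each choice, run the algorithm of Theorem 1 for this shape on the other examples. For every chosen step $(c,r,z)$, delete the edges that would give the pattern a different step at position $c+r+1$. Accept if some remaining path is correct on all the other examples.

(b) We use a standard Sidon set. Let $g(v)=2\nu v^2+v$. For distinct $u,v\in\{1,\dots,\nu\}$, the number
$$g(v)-g(u)=2\nu(v^2-u^2)+(v-u)$$
determines the pair $(u,v)$. Indeed, its residue modulo $2\nu$ gives $v-u$, and then its value gives $v+u$. Start from the sample of Lemma 5, with $n=g(\nu)$ and $m$ the least prime above $\kappa$.

For $i\ne j$ and $X\subseteq\{-n,\dots,n\}$, let $w(i,j,X)$ consist of $m$ blocks of length $4n+2$. It has $b$ at position $2n+1$ of block $i$, and $a$ at the positions $2n+1+\delta$, $\delta\in X$, of block $j$. All its other symbols are stars.

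In the layout of $\pi_s$ on this example, the tiles have length $3n+1$. Each tile contains positions $n+1,\dots,3n+1$ of its block, so no constant lies on a letter. The letter $b$ has offset $2n+1-s_i$ in its tile, and the letters $a$ have offsets $2n+1+\delta-s_j$. By Lemma 1(a),
$$\pi_s\text{ does not match }w(i,j,X)\iff s_j-s_i\in X.$$

Add the negative example $w(m,i,g(V_i))$ for each $i\le\kappa$. For each edge $ij$ of $H$, add the negative example $w(i,j,X_{ij})$, where
$$X_{ij}=\{g(v)-g(u)\mid u\in V_i,\ v\in V_j,\ uv\text{ is an edge of }H'\}.$$
A solution $(v_i)$ gives a robust extension $\pi_s$, with $s_i=g(v_i)$ for $i\le\kappa$ and $s_i=0$ otherwise. Conversely, a robust extension $\pi_s$ satisfies $s_i-s_m=g(v_i)$ for some $v_i\in V_i$. For each edge $ij$ of $H$ we then have $g(v_j)-g(v_i)\in X_{ij}$, so $v_iv_j$ is an edge of $H'$.

The sample has polynomial size and at most $3e+5$ examples. Fact 2 completes the proof. □

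Two questions about approximate hypotheses remain open. The examples in Theorem 4 have many gaps, and we do not know the best guarantee for CE when the number of gaps is a fixed constant of at least three. We also do not know the best guarantee for RE. There, if a robust extension exists, the algorithm of Theorem 5(a) finds a pattern that is correct on all positive examples and on any fixed number of chosen negative ones. So the exact analogue of Theorem 4 fails for RE.
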